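\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\lt}[1]{\mathtt{#1}}

\begin{document}
\mainmatter

\title{The Cost of Repeats:\\Tight Scan Bounds for Suffix Tree Construction without Working Disk Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Repeats}
\institute{}
\maketitle

\begin{abstract}
Out-of-core suffix tree algorithms such as ERA scan a read-only text many times and never read back their output. They are fast on random text and slow on text with long repeats. We determine how much of this slowdown is unavoidable. Let the text have length $N$ and no repeat longer than a given $L\ge 3\lg N$. Let the memory hold $M$ words, where $N^\varepsilon\le M\le cN/\lg N$, and put $\ell=\min(L,N/M)$. For randomized algorithms with one reading head and no working disk space, we show that
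\[
\Theta\left(\frac NM\left(1+\frac{\lg^2\ell}{\lg N\,\lg\lg\ell}\right)\right)
\]
scans are necessary and sufficient to write the suffix tree in depth-first order, as its suffix and LCP arrays. This holds for every alphabet size from $2$ to $N$. In this model, repeats of length $2^{O(\sqrt{\lg N\lg\lg N})}$ are therefore asymptotically free. On unrestricted text with $M\le N^{1-\varepsilon}$, suffix tree construction is harder than sorting by a factor of $\Theta(\lg N/\lg\lg N)$.
\end{abstract}

\section{Introduction}

The suffix tree \cite{Weiner} is the basic index for substring queries, and the theory of its construction is organized around sorting. Farach-Colton, Ferragina and Muthukrishnan \cite{FFM} reduced the construction to sorting, both in internal and in external memory. Their bounds hold for every text, however repetitive. In external memory they rely on writing intermediate results to disk and reading them back.

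The practical algorithms Wavefront \cite{WF} and ERA \cite{ERA} avoid such intermediate results. They cut the tree into subtrees that fit in memory, build each subtree by scanning the text, and write it out once. Jekovec and Brodnik \cite{JB} analysed ERA on uniformly random text. They also identified the parameter that defeats it, the length of the longest repeated substring, which they call the \emph{skewness}. On highly skewed text ERA takes quadratic time. Their paper closes by asking for a parallel algorithm that is both fast in practice and within the sorting bounds.

We ask whether an algorithm that uses the disk as ERA does can be within the sorting bound, and what the true cost of skewness is for such algorithms. The appropriate model is the multi-pass model of Munro and Paterson \cite{MP}, in which $N$ words are sorted in $O(N/M)$ scans with $M$ words of memory.

The closest earlier results concern stronger models. K\"arkk\"ainen \cite{Kar} produces the suffix array piece by piece in small space, using random access to the text. Ferragina, Gagie and Manzini \cite{FGM} compute it in $O(N/M)$ scans, but they rewrite a partial suffix array on disk in every scan. For the Burrows--Wheeler transform on one read/write disk, they prove a lower bound of $\Omega(N/(M\lg N))$ scans, which is below the sorting bound. We know of no earlier lower bound that grows with the skewness beyond the cost of sorting.

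We determine the number of scans up to a constant factor. The setting is that of randomized algorithms with one head and memory $N^\varepsilon\le M\le cN/\lg N$, which write the suffix and LCP arrays in order. For texts of skewness at most $L\ge3\lg N$, the answer (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:main}
\Theta\left(\frac NM\left(1+\frac{\lg^2\ell}{\lg N\,\lg\lg\ell}\right)\right),
\qquad \ell=\min(L,N/M).
\end{equation}
This has three consequences. Firstly, $O(N/M)$ scans suffice exactly when $\lg\ell=O(\sqrt{\lg N\lg\lg N})$, and we show that uniformly random binary text already needs that many. Secondly, skewness never costs more than a factor $O(\lg N/\lg\lg N)$, whereas the number of scans ERA spends on a subtree can grow linearly with $L$. Thirdly, for $M\le N^{1-\varepsilon}$ this factor is necessary, even on binary text. So the reduction to sorting cannot be carried out in this model. For alphabets of size $N$, the lower bound also holds when output blocks of between $\lg N$ and $M$ entries may be written in any order (Theorem~\ref{thm:blocks}).

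The algorithm locates branching nodes by a search on their depth with fingerprints, as in sparse suffix sorting \cite{Bille,IKK}. The new step is to do this in $O(\lg\ell/\lg\lg\ell)$ scans with only $O(\lg\ell)$ bits per suffix, which may be too few to store its position.

The lower bound follows the method of Borodin and Cook \cite{BC}, combined with a direct product theorem as in \cite{KSW}. The underlying communication problem is to find the first difference of two strings. Round elimination shows that it is hard with few rounds \cite{MNSW,SV}, and general direct product theorems \cite{JPY,BRWY} give a success probability that decays exponentially in the number of instances. We need it to fall by a factor \emph{polynomial in the string length} for each instance. We obtain this from the weighted maximal inequality of Fefferman and Stein \cite{FS}.

Section~\ref{sec:background} fixes the notation and the model. Section~\ref{sec:analysis} states the theorems and gives the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} discusses what remains open.

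\section{Background}\label{sec:background}

\subsection{Suffix tree}

The text is $S[1..N]$. Its first $N-1$ characters come from an integer alphabet of size $\sigma$, and $S[N]=\$$ is smaller than all of them. The \emph{skewness} of $S$ is the length of the longest substring that occurs at two different positions. We write $\lcp$ for the length of the longest common prefix.

Let $SA[j]$ be the position of the suffix of rank $j$. Let $LCP[j]$ be the $\lcp$ of the suffixes of ranks $j-1$ and $j$, with $LCP[1]=0$. We call $(SA[j],LCP[j])$ the $j$th \emph{entry}. It gives the $j$th leaf of the suffix tree and the string depth at which that leaf branches off from the previous one. The entries thus describe the tree in depth-first order. Throughout the paper, \emph{constructing the suffix tree} means writing these $N$ entries.

\subsection{Scan model}

The text lies on a read-only disk with one head. A \emph{scan} reads it from left to right. The memory holds $M$ words of $\Theta(\lg N)$ bits. The entries are appended, in order, to an output that cannot be read. There is no other storage.

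Algorithms may be randomized and must be correct with probability at least $2/3$ on every admissible text. The bound $L$ on the skewness is known to them, and $L=N$ places no restriction on the text. The cost is the maximum number of scans. Computation is not charged, although our algorithm runs in polynomial time.

\subsection{ERA}

ERA \cite{ERA} has two phases. \emph{Vertical partitioning} chooses prefixes $\pi$ whose frequencies $f(\pi)$ are small enough for the subtree below $\pi$ to fit in memory. \emph{Horizontal partitioning} computes the entries of each subtree. In every scan it copies the next few characters of each unresolved suffix into a buffer and sorts the buffer. Both phases advance through a repeat a few characters at a time. We keep the division into two phases and replace both procedures.

\subsection{Tools}

We use Karp--Rabin fingerprints \cite{KR}, universal hashing, and two published algorithms.

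\paragraph{Selection \cite{MP}.} For every constant $p$, the element of a given rank among $N$ elements can be found by comparisons in $p$ scans, storing $O(N^{1/p}\lg^2N)$ elements.

\paragraph{Streaming pattern matching \cite{PP,BG}.} Let a pattern and a text have length $N^{O(1)}$. After one pass over the pattern, one pass over the text reports every occurrence as it ends. This uses $O(\lg N)$ words and errs with probability at most $N^{-c'}$, for any desired constant $c'$.

\section{Theoretical Analysis}\label{sec:analysis}

\begin{assumption}\label{ass}
The constant $\varepsilon>0$ is arbitrary, the constant $c>0$ is sufficiently small, $N$ is sufficiently large, and
\[
N^\varepsilon\le M\le cN/\lg N,\qquad 3\lg N\le L\le N,\qquad 2\le\sigma\le N .
\]
\end{assumption}

Hidden constants may depend on $\varepsilon$. Note that $\ell=\min(L,N/M)\ge\lg N$.

\begin{theorem}\label{thm:main}
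Under Assumption~\ref{ass}, the optimal number of scans for constructing the suffix tree of a text of skewness at most $L$ in the scan model is given by \eqref{eq:main}.
\end{theorem}

ERA does not write its subtrees in lexicographic order. For large alphabets, this kind of freedom does not help.

\begin{theorem}\label{thm:blocks}
Under Assumption~\ref{ass}, let $\sigma=N$ and $\lg N\le B\le M$. Divide the output into consecutive blocks of $B$ entries, and allow the blocks to be written in any order, each of them once. The optimal number of scans is still given by \eqref{eq:main}.
\end{theorem}

The rest of this section proves the upper bound of Theorem~\ref{thm:main}. The upper bound of Theorem~\ref{thm:blocks} follows by buffering one block. We allow ourselves $O(M)$ words, since scaling $M$ by a constant does not change \eqref{eq:main}.

\subsection{Keys}

Encode each character by $\kappa=\lceil\lg(\sigma+1)\rceil$ bits, preserving order, and let zeros follow the end of the text. Put
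\[
\tau=\lceil N/M\rceil,\qquad v=\min(L+1,\tau^2),\qquad q=\bigl\lceil\sqrt{\lg(v\kappa)}\,\bigr\rceil .
\]
Let $D=q^r$ be the least power of $q$ that is at least $v\kappa$. Then
\[
D\ge\lg N,\qquad \lg D=\Theta(q^2)=\Theta(\lg\ell),\qquad r\le q^2,\qquad r=\Theta\Bigl(\frac{\lg\ell}{\lg\lg\ell}\Bigr).
\]
Our goal is therefore
\begin{equation}\label{eq:goal}
O\left(\frac NM\left(1+\frac{r\lg D}{\lg N}\right)\right)\ \text{scans.}
\end{equation}

The \emph{key} $K_i$ consists of the $D$ bits starting at character $i$. If two keys differ, their first difference gives the order and the $\lcp$ of the two suffixes. Equal keys are handled in Lemma~\ref{lem:equal}.

The \emph{trie} of a set of positions is the uncompacted binary trie of their keys. We identify its nodes with bit strings. A node is \emph{branching} if it has at least two children. The \emph{name} of a node is its length together with its Karp--Rabin fingerprint. Names take $O(1)$ words, and with probability $1-o(1)$ different prefixes of keys have different names. Until the end of the section we assume that this holds and that pattern matching makes no errors.

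A \emph{walker} is a procedure with $O(1)$ words of state that reads one key bit by bit and maintains the name of its current node. It may consult tables built in earlier scans and report to a new table. The order of the reports will not matter. A set of positions is \emph{accessible} if one scan, with $O(M)$ words of overhead, can run a walker on each of its keys. A stored set of $O(M)$ positions is accessible, because all of its walkers can run concurrently.

\subsection{Horizontal Partitioning}

To build the compacted trie of an accessible set, we first find its branching nodes approximately and then correct the errors. The first part repeats the following test.

\begin{lemma}\label{lem:test}
Suppose that the walkers report pairs $(u,u')$ of nodes, with at most $n$ different nodes $u$. Call $u$ \emph{split} if it is reported with two different nodes $u'$. For $1\le b=O(\lg N)$, one scan and $O(nb+\lg N)$ bits yield a predicate on nodes that decides whether a node is split. It errs on any fixed node with probability at most $2^{-b}$.
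\end{lemma}

\begin{proof}
Choose fresh universal hash functions $g$ and $g'$ on names, with ranges of sizes $n2^b$ and $2^b$. For each value $g(u)$ that occurs, store the first value $g'(u')$ seen with it, and raise a flag if a different one appears later. The predicate accepts $u$ if the flag of $g(u)$ is raised.

A split node is rejected only if $g'$ collides on two fixed partners. Any other node is accepted only if it collides under $g$ with a different reported node. Each event has probability at most $2^{-b}$. The table has at most $n$ entries, so it takes $O(nb)$ bits when sorted and gap-encoded. \qed
\end{proof}

We call $n$ the \emph{capacity} of the test and $b$ its \emph{precision}. A test aborts if its table exceeds $n$ entries.

\begin{lemma}\label{lem:approx}
Let $I$ be accessible and $|I|\le k$. There is a procedure that uses $3r$ scans and $O(k\lg D+\lg N)$ bits besides the walkers, and that with probability at least $1/2$ returns a predicate $Z$ with the following property: on all but at most $k/D^2$ nodes of the trie of $I$, the predicate accepts exactly the branching nodes.
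\end{lemma}

\begin{proof}
For $0\le t\le r$, let $\mathcal T_t$ be the tree formed by the trie nodes whose depth is a multiple of $q^{r-t}$. It has at most $k$ leaves. Hence it has at most $k$ branching nodes, and these have at most $2k$ children in total.

We compute predicates $Z_t$ that approximate the branching nodes of $\mathcal T_t$. They are applied only to inner nodes of $\mathcal T_t$. The predicate $Z_0$ accepts the root, and $Z=Z_r$. Put $b^*=\lceil4\lg D\rceil$ and $\eta=D^{-4}$.

Suppose that $Z_t$ accepts at most $2k$ nodes. They have at most $4k$ children in $\mathcal T_t$. The \emph{region} of an accepted node $u$ consists of $u$ and its descendants in $\mathcal T_{t+1}$ of depth less than $|u|+q^{r-t}$. The nodes of the regions are the \emph{candidates}. From here on, children and branching refer to $\mathcal T_{t+1}$. There are at most $4kq$ candidates, with at most $4kq$ children in total. We obtain $Z_{t+1}$ from three tests.

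\smallskip\noindent\emph{Test 1.} At each candidate, a walker reports the candidate and its child on the key. The capacity is $4kq$ and the precision is $q$. Call the resulting predicate $Y$. Let $e$ be the total number of children of the candidates that $Y$ misclassifies. Its expectation is at most $4kq2^{-q}$. So $e\le k/q$, except with probability at most $4q^22^{-q}$. In that case $Y$ accepts at most $2k$ candidates, with at most $3k$ children in total.

\smallskip\noindent\emph{Test 2.} Delete the candidates accepted by $Y$, and call the remaining connected parts of each region \emph{segments}. The top of a segment is the root of a region or a child of a deleted node, so there are at most $5k$ segments. A walker recognizes segments by evaluating $Z_t$ and $Y$. For each segment it traverses, it reports the top and the \emph{exit}, which is the first node of $\mathcal T_{t+1}$ on its key after the segment. The top is split exactly when the segment contains a branching node. The capacity is $5k$ and the precision is $b^*$.

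If a segment contains branching nodes, then $Y$ misclassified all of them, and the segment has no more exits than they have children. A segment has at most $q$ nodes per exit. So these segments have at most $qe\le k$ nodes in total. Every other segment is a path of at most $q$ nodes. Those that Test 2 wrongly accepts have at most $k$ nodes in total, except with probability at most $5q\eta$.

\smallskip\noindent\emph{Test 3.} Repeat Test 1 on only those candidates that are accepted by $Y$ or lie in a segment accepted by Test 2. The capacity is $4k$ and the precision is $b^*$. The result is $Z_{t+1}$. The trie has at most $kD$ inner nodes, and each non-branching one is accepted with probability at most $\eta$. So $Z_{t+1}$ accepts at most $2k$ nodes, except with probability at most $D\eta$.

\smallskip
The tables take $O(kq^2+kb^*+\lg N)=O(k\lg D+\lg N)$ bits, and only $Z_{t+1}$ is kept for the next step. One of the size bounds above fails, in some step, with probability at most $r(4q^22^{-q}+5q\eta+D\eta)=o(1)$.

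Now count the errors in the runs where no size bound fails. If $u$ branches in $\mathcal T_{t+1}$, then its lowest ancestor in $\mathcal T_t$, possibly $u$ itself, branches in $\mathcal T_t$. If $Z_t$ accepts that ancestor, then $Z_{t+1}$ rejects $u$ only if Test 2 errs on the segment of $u$ or Test 3 errs on $u$. By induction, for each fixed node the probability that no size bound fails and $Z_r$ errs on it is at most $2r\eta$. The expected number of errors is thus at most $2rk/D^3$. It exceeds $k/D^2$ with probability at most $2r/D=o(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $J$ be accessible, $|J|=O(M)$, and let $Z$ be a stored predicate on names. In two scans and $O(M)$ words we can either compute the compacted trie of $J$, with its depths and order, or abort. We do not abort if $Z$ accepts at most $|J|+3M$ nodes of the trie of $J$ and rejects at most $M/D$ of its branching nodes.
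\end{lemma}

\begin{proof}
Mark the root, the leaves and the nodes accepted by $Z$. In the first scan, store for each marked node its name and one position whose key passes through it. For each marked node other than the root, also store a \emph{label}: the name of its nearest marked proper ancestor, and the bit that follows that ancestor. Record the leaf of each position.

If only one node carries a label, the path to it from the ancestor has no branching node in its interior. If $e\ge2$ nodes carry a label, they are the leaves of a binary tree with $e-1\ge e/2$ unmarked branching nodes. Under the hypothesis, at most $2M/D$ nodes are therefore of this second kind. The second scan copies these strings in full, which takes at most $2M$ bits, and the missing branching nodes are then found in memory. Finally, contract the unary nodes. We abort if a space bound is exceeded. Otherwise the result is correct, whatever $Z$ is. \qed
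\end{proof}

Apply Lemmas~\ref{lem:approx} and~\ref{lem:complete} with $I=J$ and $k=|J|$, and repeat after an abort. Since $|J|/D^2\le M/D$, this gives the following.

\begin{corollary}\label{cor:stored}
The compacted trie of a stored set of $O(M)$ positions can be computed in $O(r)$ expected scans.
\end{corollary}

Equal keys are resolved with the difference cover sampling of Burkhardt and K\"arkk\"ainen \cite{BK}.

\begin{lemma}\label{lem:equal}
After $O(r)$ expected scans, we can store $O(M)$ words that determine the order and the $\lcp$ of any two suffixes with equal keys from their positions.
\end{lemma}

\begin{proof}
If $i\ne j$ and $K_i=K_j$, the two suffixes share $v$ characters, none of which is $\$$. This is impossible when $v=L+1$. So let $v=\tau^2\le N$.

Let $\Gamma$ be the set of positions whose residue modulo $v$ is less than $\tau$ or divisible by $\tau$. Then $|\Gamma|\le2\tau(N/\tau^2+1)\le4M$. Store the compacted trie of $\Gamma$, using Corollary~\ref{cor:stored}.

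Every residue modulo $v$ is a multiple of $\tau$ minus a number in $[0,\tau)$. Hence $i+\delta$ and $j+\delta$ both lie in $\Gamma$ for some $0\le\delta<v$. Advance both positions by $\delta$, and then repeatedly by $v$ while the trie shows that their keys are equal. They remain in $\Gamma$. When the keys differ, the trie gives their first difference. \qed
\end{proof}

\subsection{Vertical Partitioning}

It remains to cut the suffixes into accessible sets. The method depends on whether a key fits comfortably in memory.

\paragraph{Short keys: $D\le\sqrt M$.}
A sliding window produces the records $(i,K_i)$ during a scan. By Lemma~\ref{lem:equal}, two suffixes can be compared from their records. A record takes $O(\sqrt M)$ words, so selection with $p=\lceil3/\varepsilon\rceil$ finds the record of any given rank in $O(1)$ scans and $O(M)$ words. Once the records of its two ends are known, any interval of ranks is accessible, however large it is: we test each record against the two ends and run a walker on it if it lies between them.

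Put $k=M\lceil\lg N/\lg D\rceil$. Cut the ranks into \emph{groups} of at most $k+1$ consecutive ranks, and each group into \emph{batches} of at most $M+1$. Neighbouring groups, and neighbouring batches, overlap in one rank, so that every $LCP$ value belongs to some batch. For each group $I$, compute $Z$ by Lemma~\ref{lem:approx}, in $O(k\lg D)=O(M\lg N)$ bits. Then process its batches $J$ in order with Lemmas~\ref{lem:complete} and~\ref{lem:equal}, using the same $Z$. After an abort, recompute $Z$ and resume.

Suppose that $Z$ has at most $(k+1)/D^2\le M/D$ errors. A node that branches for $J$ also branches for $I$, so at most $M/D$ such nodes are rejected. A node of the trie of $J$ that branches for $I$ but not for $J$ has a suffix of $I\setminus J$ below it. As $J$ is an interval, that node lies on the path to the first or the last key of $J$. Hence $Z$ accepts at most $|J|+2D+M/D\le|J|+3M$ nodes of the trie of $J$, and no batch aborts.

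A group therefore costs $O(r+k/M)$ expected scans. There are $O(N/k)$ groups, which gives \eqref{eq:goal}.

\paragraph{Long keys: $D>\sqrt M$.}
Now $\lg D=\Theta(\lg N)$, and \eqref{eq:goal} allows $O(rN/M)$ scans. Let $f(\pi)$ be the number of positions whose key starts with the bit string $\pi$. Every $\pi$ used below is a prefix of a key, possibly with its last bit flipped. It is described by $O(1)$ words and can be read during a scan. We run streaming pattern matching on the encoded text and keep the occurrences that start at character boundaries. This gives three operations, each taking $O(1)$ scans.

\begin{itemize}
\item \emph{Sampling.} We can compute $f(\pi)$ and choose a uniformly random position counted by it.
\item \emph{Searching.} For a key $X$, we can find the depth at which the monotone function $d\mapsto f(X[1..d])$ crosses a given threshold. We test $\sqrt M$ depths at a time, which suffices because $D=M^{O(1)}$.
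\item \emph{Collecting.} If $\pi'$ extends $\pi$ and $f(\pi)-f(\pi')\le M$, we can list the positions counted by $f(\pi)$ and not by $f(\pi')$. For each of the two patterns, compute the first $M$ power sums of its occurrences modulo a prime in $(N,2N]$, and subtract. Newton's identities give the polynomial whose roots are the required positions (see \cite{Muthu}).
\end{itemize}

For a key $X$, let $\pi_d$ be $X[1..d]$ with its last bit flipped. It is a \emph{left} side node if $X[d]=1$ and a \emph{right} side node otherwise. It is \emph{heavy} if $f(\pi_d)>M$. A key $X$ extending $\pi$ is \emph{central} if $f(\pi_d)\le f(\pi)/2$ for all $d>|\pi|$.

The extensions of $\pi$ of frequency above $f(\pi)/2$ form a path, and every key passing through its lowest node is central. So a sampled key is central with probability above $1/2$. To check a key, find the largest $d$ with $f(X[1..d])>f(\pi)/2$. Only $\pi_{d+1}$ can violate the condition, and we count it if $d<D$. A central key is thus found in $O(1)$ expected scans.

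\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{A prefix $\pi$ with $f(\pi)>M$}
\KwOut{The entries of the suffixes whose keys start with $\pi$, in order}
find a central key $X$ extending $\pi$, and set $d\leftarrow|\pi|$\;
\While{$d<D$}{
 $d'\leftarrow$ the largest depth with $f(X[1..d'])\ge f(X[1..d])-M$\;
 \eIf{$d'=d$}{
  \lIf{$\pi_{d+1}$ is a left side node}{\textsc{List}$(\pi_{d+1})$}
  $d\leftarrow d+1$\;
 }{
  collect and sort the suffixes below $\pi_{d+1},\dots,\pi_{d'}$\;
  write those with keys smaller than $X$, and set $d\leftarrow d'$\;
 }
}
write the suffixes with key $X$\;
run the symmetric loop from depth $D$ back to $|\pi|$, for the right side nodes\;
\caption{\textsc{List}$(\pi)$}\label{alg:list}
\end{algorithm}

We call Algorithm~\ref{alg:list} on the empty prefix. Below $\pi$, the lexicographic order consists of the left side nodes by increasing depth, then $X$, and then the right side nodes by decreasing depth. The algorithm follows this order.

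A collected set is sorted by Corollary~\ref{cor:stored} and Lemma~\ref{lem:equal}. We add to it a position of $X$ and the last position written, the latter to obtain the first $LCP$ value. The suffixes with key $X$ are reported by pattern matching. Each scan keeps the $M$ smallest of them not yet written, compared by Lemma~\ref{lem:equal}. Their first $LCP$ value comes from one more use of Corollary~\ref{cor:stored}. Frequencies halve at each recursive call, so the stack takes $O(\lg N)$ words.

Consider a call that makes $e$ recursive calls and writes $n$ suffixes itself. Each iteration of a loop either passes a heavy side node or collects suffixes. Two consecutive collecting iterations of a loop collect more than $M$ suffixes together. So the call costs $O(r(1+e+n/M))$ expected scans.

The values $n$ sum to $N$. If $e\le1$, centrality gives $n\ge f(\pi)/2>M/2$, so there are at most $2N/M$ such calls. The calls with $e\ge2$ are fewer than those with $e=0$. The total is $O(rN/M)$ expected scans.

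\paragraph{Scan complexity.}
In both cases, including the preprocessing of Lemma~\ref{lem:equal}, the expected number of scans satisfies \eqref{eq:goal}. Stop the algorithm at ten times this expectation bound. Names and pattern matching fail with total probability $o(1)$, so the output is correct with probability at least $0.9-o(1)$. This proves the upper bounds.

\section{Lower Bounds}\label{sec:lower}

We will fix a border in the text. A \emph{phase} is a maximal period during which the head stays on one side of it. A run with $P$ scans has at most $2P$ phases, and we bound the number of phases from below. The bounds therefore also cover scans that go backwards or skip parts of the text. We may assume $P\le N$.

A \emph{configuration} consists of the memory, the head position, the number of phases begun and the number of entries written. It takes $s=\Theta(M\lg N)$ bits, and we take $s\ge M\lg N$. We examine stretches of a run that begin at the start of a phase or right after a write. Because of the counters, a configuration begins at most one of the stretches under examination. A union bound then gives the following principle from \cite{BC}.

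\begin{quote}
\emph{Restart principle.} Fix a distribution on texts. Suppose that the algorithm, started in any fixed configuration on a random text with fresh coins, produces a stretch with some property with probability at most $\delta$. Then its actual run contains such a stretch with probability at most $2^s\delta$.
\end{quote}

\subsection{Random Text}

Let $C_0=2\cdot10^4$. The next lemma is used for both terms of \eqref{eq:main}.

\begin{lemma}\label{lem:buckets}
Let $H$ be uniformly random in $\{0,1\}^n$, with $n$ large. Let $a,g$ be positive integers with $\mu=n/2^a\ge C_0$ and $g\le2^a/C_0$. With probability at least $0.99$, the following holds for every set $F$ of at most $n/100$ positions. At least three quarters of the words $z\in\{0,1\}^a$ have at least $\mu/4$ occurrences that start outside $F$ and at pairwise distance at least $g$.
\end{lemma}

\begin{proof}
There are $n'=n-a+1\ge0.9n$ windows of length $a$. Two different windows are equal with probability exactly $2^{-a}$, even if they overlap. If $f(z)$ counts the occurrences of $z$, then
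\[
\E\sum_z\bigl(f(z)-n'2^{-a}\bigr)^2=n'+n'(n'-1)2^{-a}-n'^2\,2^{-a}\le n .
\]
Call a position \emph{crowded} if its window occurs again at one of the next $g-1$ positions. The expected number of crowded positions is at most $ng2^{-a}\le n/C_0$.

With probability at least $0.99$, the sum above is at most $200n$ and at most $n/100$ positions are crowded. Then at most $200n/(0.4\mu)^2\le2^a/8$ words have $f(z)<\mu/2$. Delete the crowded positions and $F$. At most $(n/50)/(\mu/4)\le2^a/8$ words lose more than $\mu/4$ occurrences. All remaining words are as required. \qed
\end{proof}

\begin{proposition}\label{prop:random}
Under Assumption~\ref{ass}, an algorithm that is correct with probability at least $1/2$ on uniformly random binary text makes $\Omega(N/M)$ scans.
\end{proposition}

\begin{proof}
Put the border in the middle. Let $n=\lfloor(N-1)/2\rfloor$ and $w=\lfloor\frac12\lg N\rfloor$, and choose $a$ with $16s/w\le\mu<32s/w$. Apply Lemma~\ref{lem:buckets} with $g=w$ to $n$ characters on each side. Its hypothesis holds because $s\le n/(32C_0)$ when $c$ is small. Let $F$ contain the positions whose window of length $w$ leaves these $n$ characters or occurs only once in $S$. There are at most $w+2^w$ of them. With probability at least $0.98$, at least half of the words $z$ satisfy the conclusion on both sides. Call these words \emph{good}.

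Two consecutive entries with $LCP[j]\ge w$ assert the equalities
\[
S[SA[j-1]+e]=S[SA[j]+e],\qquad 0\le e<w .
\]
Consider the interval of ranks of the suffixes that start with a good word $z$. Each occurrence of $z$ given by the lemma shares $w$ characters with a neighbour inside this interval. For $a\ge w$ this is clear, and for $a<w$ it holds because the window is repeated. So a phase that correctly writes the whole interval asserts equalities involving at least $\mu w/4\ge4s$ positions on the side it does not see.

Fix the starting configuration, the coins and the visible side. This determines what the phase writes. If the output is to be correct, every equality links two different positions. The equalities divide the positions involved into classes. A class with $u\ge1$ hidden positions either contains a visible position or has $u\ge2$. In both cases it is constant with probability at most $2^{-u/2}$, independently of the other classes. Equalities involving $4s$ hidden positions thus hold with probability at most $2^{-2s}$.

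By the restart principle, with probability at least $1/2-0.02-2^{-s}>0$ the run is correct, half of the words are good, and no good interval is written within one phase. Such a run has at least $2^a/2=\Omega(Nw/s)=\Omega(N/M)$ phases. \qed
\end{proof}

A random binary text has skewness at most $3\lg N$ with probability at least $1-1/N$. So Proposition~\ref{prop:random} gives the first term of Theorem~\ref{thm:main}.

\subsection{First Differences}

For a function $\varphi$ on $\{0,1\}^h$ with the uniform measure, let $\E_d\varphi$ be its conditional expectation given the first $d$ bits. Let $\Mx\varphi=\max_{0\le d\le h}\E_d\varphi$. The next lemma is the dyadic form of the inequality of Fefferman and Stein \cite{FS}. We include the standard proof because we need the constant.

\begin{lemma}\label{lem:fs}
Let $\varphi,\psi\ge0$, $1<p\le2$ and $p'=p/(p-1)$. Then
\[
\E[\psi\,(\Mx\varphi)^p]\le4p'\,\E[\varphi^p\,\Mx\psi].
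\]
\end{lemma}

\begin{proof}
Let $\chi_d$ indicate that $d$ is the first index with $\E_d\varphi>\lambda$. It depends only on the first $d$ bits, so
\[
\lambda\,\E[\chi_d\psi]\le\E[\chi_d\,\E_d\varphi\,\E_d\psi]=\E[\chi_d\,\varphi\,\E_d\psi]\le\E[\chi_d\,\varphi\,\Mx\psi].
\]
Summing over $d$ gives $\lambda\,\E[\psi\,1_{\Mx\varphi>\lambda}]\le\E[\varphi\,\Mx\psi]$. If $\Mx\varphi>\lambda$, then $\Mx(\varphi1_{\varphi>\lambda/2})>\lambda/2$. Applying the bound to this truncated function gives
\[
\E[\psi(\Mx\varphi)^p]\le\int_0^\infty2p\lambda^{p-2}\,\E[\varphi1_{\varphi>\lambda/2}\,\Mx\psi]\,d\lambda=2^pp'\,\E[\varphi^p\,\Mx\psi].
\]
Finally, $2^p\le4$. \qed
\end{proof}

Define a distribution $\mathcal D_h$ on pairs $(x,y)$ of $h$-bit strings. Choose $d$ uniformly from $\{0,\dots,h\}$. The first $d$ bits are uniformly random and common to $x$ and $y$. All their other bits are uniform and independent.

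\begin{lemma}\label{lem:product}
Let $(x_1,y_1),\dots,(x_k,y_k)$ be independent samples from $\mathcal D_h$. Alice holds the $x_i$ and Bob holds the $y_i$. They alternately send $r\ge1$ messages of fixed lengths, $C\ge2k$ bits in total, and the transcript determines their answer. The probability that the answer gives all $k$ values $\lcp(x_i,y_i)$ is at most
\[
\left(\frac{2\,(8C/k)^r}{h+1}\right)^{k}.
\]
\end{lemma}

\begin{proof}
By fixing the coins we may assume that the protocol is deterministic. Let $\mathbf d=(d_1,\dots,d_k)$ be the hidden prefix lengths. Given the inputs, the $d_i$ are independent, and $d_i$ takes each value $d\le\lcp(x_i,y_i)$ with probability proportional to $2^d$. So it equals $\lcp(x_i,y_i)$ with probability above $1/2$. It therefore suffices to show that the answer equals $\mathbf d$ with probability at most $(8C/k)^{kr}/(h+1)^k$.

All functions below are defined on $(\{0,1\}^h)^k$ with the uniform measure. Let $\Mx_i$ act as $\Mx$ on the $i$th string, and put
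\[
\Mx^{\to}=\Mx_1\Mx_2\cdots\Mx_k,\qquad \Mx^{\gets}=\Mx_k\cdots\Mx_2\Mx_1 .
\]
Let $p'=C/k\ge2$ and $p=p'/(p'-1)$. Lemma~\ref{lem:fs} moves the outermost operator from $\varphi$ to $\psi$. Using it $k$ times gives
\begin{equation}\label{eq:iterated}
\E[\psi\,(\Mx^{\to}\varphi)^p]\le(4p')^k\,\E[\varphi^p\,\Mx^{\gets}\psi].
\end{equation}
The same inequality holds with the two arrows exchanged.

The inputs consistent with a partial transcript $\omega$ form a rectangle. Let $\alpha_\omega$ and $\beta_\omega$ be the indicators of Alice's and Bob's sides of it. Summing over the transcripts of the first $t$ messages, define
\[
V_t=\begin{cases}
\sum_\omega\E[\beta_\omega\,\Mx^{\to}\alpha_\omega]&\text{if Alice sends message }t,\\[2pt]
\sum_\omega\E[\alpha_\omega\,\Mx^{\gets}\beta_\omega]&\text{if Bob sends message }t.
\end{cases}
\]
For $t=0$ both expressions equal $1$, and we set $V_0=1$.

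Suppose that Alice sends message $t$, extending $\omega$ to $\omega m$. Then $\beta_{\omega m}=\beta_\omega$ and $\sum_m\alpha_{\omega m}^p=\alpha_\omega$. By \eqref{eq:iterated},
\[
\sum_{\omega,m}\E[\beta_\omega(\Mx^{\to}\alpha_{\omega m})^p]\le(4p')^k\sum_\omega\E[\alpha_\omega\,\Mx^{\gets}\beta_\omega]=(4p')^kV_{t-1}.
\]
Also $\sum_{\omega,m}\E\beta_\omega\le2^C$. H\"older's inequality now gives
\[
V_t\le2^{C/p'}\bigl((4p')^kV_{t-1}\bigr)^{1/p}\le(8C/k)^k\max(1,V_{t-1}).
\]
Bob's messages are symmetric, so $V_r\le(8C/k)^{kr}$.

Let $\E_{\mathbf d}$ condition on the first $d_i$ bits of the $i$th string, for all $i$. It is a product of commuting monotone operators, so for $\varphi\ge0$ the function $\E_{\mathbf d}\varphi$ is bounded pointwise by both $\Mx^{\to}\varphi$ and $\Mx^{\gets}\varphi$. For a complete transcript $\omega$,
\[
\Pr[\omega\mid\mathbf d]=\E[\beta_\omega\,\E_{\mathbf d}\alpha_\omega]=\E[\alpha_\omega\,\E_{\mathbf d}\beta_\omega].
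\]
The answer therefore equals $\mathbf d$ with probability at most
\[
(h+1)^{-k}\sum_\omega\max_{\mathbf d}\Pr[\omega\mid\mathbf d]\le(h+1)^{-k}V_r ,
\]
as required. \qed
\end{proof}

\subsection{Skewed Text}\label{sec:skewed}

We now prove the second term of Theorem~\ref{thm:main}. We may assume $\lg\ell\ge\sqrt{\lg N}$, since otherwise the first term dominates. Put
\[
h=\lfloor\sqrt\ell\rfloor,\qquad k=\Bigl\lceil\frac{4s}{\lg h}\Bigr\rceil,\qquad r=\Bigl\lfloor\frac{\lg h}{8\lg\lg h}\Bigr\rfloor .
\]
Since $N/k=\Omega(\ell/\lg N)$, both $h/\lg N$ and $N/(kh)$ tend to infinity. The second term of \eqref{eq:main} is $\Theta(rN/k)$. We build a text whose output contains $\Omega(N/k)$ disjoint intervals, each of which reveals $k$ first differences.

\paragraph{The text.}
We first use four letters $\lt A<\lt C<\lt G<\lt T$. Let $K=\lfloor(N-1)/(14(2h+1))\rfloor$. Take fixed \emph{headers} $H_1,\dots,H_K\in\{\lt A,\lt C\}^h$, chosen below. Take independent samples $(x_i,y_i)$ from $\mathcal D_h$, written over $\{\lt G,\lt T\}$. The text is the sequence of \emph{records}
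\begin{equation}\label{eq:text}
(H_1x_1\lt G)\cdots(H_Kx_K\lt G)\ \big|\ (H_1y_1\lt T)\cdots(H_Ky_K\lt T),
\end{equation}
where the bar marks the border.

To make it binary, replace the letter with two-bit rank $b_1b_2$ by $001b_11b_21$. Pad with fewer than $14(2h+1)$ ones to length $N-1$, and append $\$$. This code preserves order, and $00$ occurs only at the start of a codeword. So the suffixes that start at codewords directly follow the suffix $\$$ in the suffix array.

To choose the headers, let $n=Kh=\Theta(N)$ and $w=\lceil3\lg N\rceil$, and take $a$ with $4k\le n/2^a<8k$. Apply Lemma~\ref{lem:buckets} to $H=H_1\cdots H_K$ with $g=h$, where $F$ consists of the last $w$ positions of every header. The hypotheses hold by the two limits above. With probability $1-o(1)$, all windows of length $w$ in $H$ are also different. Fix an $H$ with both properties.

Every record occurs only once in \eqref{eq:text}. Every substring of the binary text longer than a suitable multiple of $h$ contains the code of a whole record, and this code can occur only at a codeword boundary. Hence the skewness is $O(h)$, and so at most $L$, for all values of the $x_i$ and $y_i$.

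\paragraph{The output.}
A position of $H_i$ outside $F$ gives two \emph{twin} suffixes, one on each side of the border. Compare them with any other suffix that starts at a codeword. That suffix either differs from them within $w$ header letters, or first reaches a letter $\lt G$ or $\lt T$ and is larger. The outcome is the same for both twins and does not depend on the samples. So the twins occupy two fixed adjacent ranks $j-1$ and $j$. If $e$ letters of the header remain at their position, then
\[
\lfloor LCP[j]/7\rfloor=e+\lcp(x_i,y_i).
\]
We say that rank $j$ \emph{reveals} pair $i$.

Occurrences in $H$ at distance at least $h$ lie in different headers. By the choice of $H$, at least $\frac34 2^a=\Omega(N/k)$ words $z$ therefore have the following property: among the suffixes that start with the code of $z$, there are $k$ fixed ranks that reveal $k$ different pairs. Designate $k$ such ranks for each of these words. The \emph{stage} of $z$ begins right after the entry preceding its first designated rank is written, and ends when the entry of its last designated rank is written. Different words have disjoint intervals of ranks, so the stages are disjoint.

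\paragraph{Scan complexity.}
Fix a configuration at which a stage begins. Its output counter identifies the stage, and hence the $k$ pairs. Fix all the other pairs arbitrarily. Alice and Bob can then simulate the algorithm for $r$ phases, each on their own side of the border. At the end of a phase, the active player sends the configuration and a table of the $k$ revealed values found so far. Missing or invalid values are replaced by $0$, and the simulation stops when the stage ends.

Each message has $s+k\lceil\lg(h+1)\rceil\le2k\lg h$ bits. Thus $8C/k\le16r\lg h\le\lg^3h$, and $(8C/k)^r\le h^{3/8}$. By Lemma~\ref{lem:product}, the stage is completed correctly within $r$ phases with probability at most
\begin{equation}\label{eq:stage}
h^{-k/2}\le2^{-2s}.
\end{equation}
By the restart principle, with probability at least $2/3-2^{-s}$ the run is correct and the head crosses the border at least $r$ times in every stage. This takes $\Omega(rN/k)$ scans and completes the proof of Theorem~\ref{thm:main}. \qed

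\subsection{Arbitrary Output Order}

We finally prove the lower bound of Theorem~\ref{thm:blocks}. In both texts below, the smallest letters are $1,\dots,n$ with $n=\Theta(N)$, and each of them occurs once on each side of the border. The two suffixes that start with letter $j$ thus have ranks $2j$ and $2j+1$. Call a block \emph{full} if it consists of $B$ ranks from $2,\dots,2n+1$. There are $\Omega(N/B)$ full blocks, and each contains both ranks of at least $B/3$ letters.

\paragraph{The first term.}
Let the two sides be independent random permutations of $1,\dots,n$, where $n=\lfloor(N-1)/2\rfloor$. Append one larger letter if needed. The skewness is at most $2$ with probability $1-O(1/n)$.

Put $k'=\lceil4s/\lg N\rceil\le n/2$. A phase that correctly writes $\lceil3k'/B\rceil$ full blocks names the positions of $k'$ letters on the hidden side. From a fixed configuration, this has probability at most $(2/n)^{k'}\le2^{-2s}$. By the restart principle, some correct run has no such phase. That run has $\Omega(N/(k'+B))=\Omega(N/M)$ phases.

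\paragraph{The second term.}
Keep $h$, $k$ and $r$ from Section~\ref{sec:skewed}. Use the text \eqref{eq:text} without the binary code, with $K=\lfloor(N-1)/(4h+2)\rfloor$ and padding by $\lt T$. Now $H_1\cdots H_K$ is a permutation of $1,\dots,n$, where $n=Kh$, and $\lt G=n+1$, $\lt T=n+2$. The skewness is again $O(h)$. Rank $2j+1$ reveals the pair whose header contains $j$.

Put $t=\lceil12k/B\rceil$. Since $B\ge\lg N$, there are at most $N^t\le2^{13k}$ sets of $t$ full blocks. Each such set contains both ranks of at least $4k$ letters. For a random permutation, the probability that the letters of some set all lie in at most $k$ headers is at most
\[
2^{13k}\binom Kk\Bigl(\frac kK\Bigr)^{4k}\le\Bigl(2^{15}\Bigl(\frac kK\Bigr)^{3}\Bigr)^k<1,
\]
because $K/k\to\infty$. Fix a permutation for which every $t$ full blocks reveal $k$ different pairs.

Cut the run into stages that write $t$ full blocks each. There are $\Omega(N/k)$ of them, as $B\le M\le k$. For a fixed starting configuration and a fixed set of $t$ blocks, the simulation leading to \eqref{eq:stage} applies unchanged. A union bound over configurations and sets shows that some stage is completed correctly within $r$ phases with probability at most
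\[
2^s\,2^{13k}\,h^{-k/2}\le\bigl(2^{13}h^{-1/4}\bigr)^k=o(1).
\]
So some correct run makes $\Omega(rN/k)$ scans. This proves Theorem~\ref{thm:blocks}. \qed

\section{Discussion and Conclusion}\label{sec:discussion}

Jekovec and Brodnik \cite{JB} singled out skewness as the property of a text on which the practical algorithms fail. In the scan model, under Assumption~\ref{ass}, equation \eqref{eq:main} gives its exact asymptotic price. Most of the slowdown can be removed. In particular, if $N/M\le2^{O(\sqrt{\lg N\lg\lg N})}$, every text can be indexed in $O(N/M)$ scans, the number already needed for random text. For $M\le N^{1-\varepsilon}$, a factor of $\Theta(\lg N/\lg\lg N)$ remains in the worst case. An algorithm that meets the sorting bound there must have a resource that our model lacks, such as working disk space or more general access to the text.

Our results concern the number of scans. We have not optimized the internal computation or the constants, and we make no claim about practical speed. The question in \cite{JB} about a practical parallel algorithm with unrestricted use of the disk is not settled here.

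Three further questions remain. First, our lower bounds use the $LCP$ values, so the suffix array alone might be cheaper than the tree. Second, our algorithm is randomized, and we do not know the deterministic complexity. Third, for constant alphabets our lower bounds require the entries to be written in order, and we do not know whether another order can save scans.

\end{document}
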